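\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Als}{\widehat{A}_{\mathrm{ls}}}
\newcommand{\Abc}{\widehat{A}_{\mathrm{bc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Inference on Networked Dynamical Systems from One Noisy Trajectory: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closed-loop matrix of a linear networked dynamical system (NDS) is often estimated from one sampled trajectory. For observations with nondegenerate white Gaussian noise, the main theorem of Li, He and Dimarogonas makes two assertions: a bias-compensated estimator is strongly consistent when the NDS is stable, and the least squares error is asymptotically bounded otherwise. This paper gives a short proof of the second assertion, with an explicit constant and without random matrix theory. We also prove that the least squares estimator has an almost sure limit. The first assertion is false, so the theorem cannot be proved as a whole. For every stable NDS of total state dimension at least two, the compensated estimator converges to the true matrix with probability zero. We show that it is strongly consistent under a different hypothesis, namely that the trajectory spans the state space and the discretized closed-loop matrix has no eigenvalue in the open unit disc.
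\end{abstract}

\section{Introduction}\label{sec:intro}
The nodal dynamics, the topology and the feedback gain of a linear networked dynamical system (NDS) act on its trajectory only through the global closed-loop matrix. An external observer who wants these components can therefore begin by estimating that matrix. Li, He and Dimarogonas \cite{source} follow this route when the data consist of one noisy sampled trajectory. Their Theorem~1 describes the asymptotic error of this first step, and their asymptotic guarantees for the continuous-time model and the gain rely on it. We refer to it as their main theorem.

\subsection{Motivations}
The main theorem of \cite{source} has a stable case and an unstable case, and there is a reason to revisit each.

First, the error bound in the unstable case is derived from two results in random matrix theory: Tikhomirov's lower bound on the least singular value of a shifted random matrix \cite{tikhomirov}, and concentration of the largest singular value of a Gaussian matrix \cite{davidson}. Since the dimension is fixed and only the horizon grows, elementary tools should suffice.

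Second, the argument in the stable case inverts the limit of a sample covariance matrix. A stable NDS without excitation settles at one point, so this limit has rank at most one. One must then ask whether only the argument needs repair, or the statement as well.

\subsection{Related Works}
Regressing a noisy state on its noisy predecessor is an errors-in-variables problem. The shrinkage of least squares in such problems, and its removal by subtracting the noise covariance, are classical \cite{fuller}. Gleser \cite{gleser} proved strong consistency results when the averaged Gram matrix of the noise-free regressors has a positive definite limit. For dynamic mode decomposition, the sensor noise bias and its correction were studied in \cite{dawson,hemati}, and Aishima \cite{aishima} gave an asymptotic analysis based on Gleser's results. A recent statement of the shrinkage formula is in \cite[Sec.~H.3]{cattafesta}. The form of our error formula is thus known. What is needed here is its validity when the Gram matrix is singular or unbounded.

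The compensated estimator in \cite{source} is adapted from \cite{li}. The model of \cite{li} includes process noise, which keeps exciting every direction, and our negative results do not concern that model. Normalization by the inverse square root of a Gram matrix is a familiar device in system identification, e.g., see \cite{sarkar,jedra}. We use a deterministic normalization, as in \cite{jedra}. To our knowledge, the argument in \cite{source} is the only earlier proof of its unstable case.

On the negative side, Kakutani's theorem \cite{kakutani} implies that a square-summable change in the mean of white Gaussian noise preserves null events. Wu \cite{wu} established the corresponding necessary condition for the existence of a consistent estimator in nonlinear regression. Our Lemma~\ref{lem:transient} and Corollary~\ref{cor:none} are instances of this known principle, with proofs included.

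\subsection{Contributions}
All results assume independent Gaussian observation noise with a known positive definite covariance, and no process noise. The contributions are the following.
\begin{itemize}
\item We prove the error bound of \cite[Theorem~1]{source} for every closed-loop matrix and every initial state, with an explicit constant. The only probabilistic tools are the strong law of large numbers and the fourth moment of a scalar Gaussian variable.
\item We disprove the stable case of that theorem for every stable NDS of total dimension at least two. Moreover, no estimator is consistent for two different stable closed-loop matrices whose trajectories have the same limit.
\item We prove that the least squares estimator converges almost surely. The statement in \cite{source} is written with a limit, although its proof addresses only boundedness.
\item We prove that the compensated estimator is strongly consistent if the trajectory spans the state space and all eigenvalues of the discretized matrix have modulus at least one.
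\end{itemize}

Section~\ref{sec:prelim} fixes the model and states the two assertions. Section~\ref{sec:discrete} contains the short proof and the correction. Section~\ref{sec:continuous} carries the corrected result to continuous time. Examples follow in Section~\ref{sec:examples}, and conclusions in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Basics and Notations}
The network is a weighted directed graph on $N$ nodes with Laplacian matrix $L$. Each node has an $n$-dimensional state, and $d=Nn$ is the total dimension. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\otimes$ for the Kronecker product, $(\cdot)^*$ for the conjugate transpose, and $\preceq$ for the semidefinite order. The symbol $o(1)$ stands for a matrix that tends to zero as $T\to\infty$, and ``a.s.'' means almost surely.

\subsection{System Modeling}
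As in \cite{source}, the nodal matrices $A,B$ and the gain $K$ determine the closed loop
\begin{equation}
\dot x=A_cx,\qquad A_c=I_N\otimes A-L\otimes BK .
\end{equation}
Sampling with period $\tau>0$ gives the invertible matrix $A_d=e^{\tau A_c}$. We call the NDS stable, and write $A_d\in\mathcal S_d$, if all eigenvalues of $A_d$ lie in the open unit disc except possibly for a semisimple eigenvalue $1$. In this case $A_d^kx(0)$ converges exponentially to a vector $x_\infty$.

The initial state is deterministic. It is called \emph{cyclic} if the vectors $A_d^kx(0)$, $k\ge0$, span $\mathbb R^d$. The proofs below do not use the Kronecker structure of $A_c$.

\subsection{Observation Modeling and Problem of Interest}
The observations are
\begin{equation}\label{eq:model}
y(k)=x(k)+\upsilon(k),\qquad x(k+1)=A_dx(k),
\end{equation}
where the $\upsilon(k)$ are independent $\mathbf N(0,\Omega)$ vectors and
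\[
\Omega=I_N\otimes\operatorname{diag}\{\sigma_1^2,\dots,\sigma_n^2\}.
\]
We take all $\sigma_\ell>0$, as the rank and singular value arguments of \cite{source} implicitly do. Define
\begin{align*}
\Sigma_0(T)&=\frac1T\sum_{k=0}^{T-1}y(k)y(k)^\intercal,\\
\Sigma_1(T)&=\frac1T\sum_{k=0}^{T-1}y(k+1)y(k)^\intercal .
\end{align*}
The least squares and bias-compensated estimators are
\begin{align*}
\Als(T)&=\Sigma_1(T)\Sigma_0(T)^{-1},\\
\Abc(T)&=\Sigma_1(T)(\Sigma_0(T)-\Omega)^{-1}.
\end{align*}
For $T\ge d$ both inverses exist a.s., because the two determinants are nonzero polynomials in data that have a density.

The estimator of \cite{source} applies a stability test and then returns $\Abc$ or $\Als$. Its Theorem~1 supposes that the test answers correctly, and so amounts to the following assertions.
\begin{itemize}
\item[(S)] If $A_d\in\mathcal S_d$, then a.s.
\[
\lim_{T\to\infty}\|\Abc(T)-A_d\|_F^2=0.
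\]
\item[(U)] If $A_d\notin\mathcal S_d$, then a.s.
\[
\lim_{T\to\infty}\|\Als(T)-A_d\|_F^2=\bm O(1).
\]
\end{itemize}
Our goal is to decide both by elementary means.

\section{Infer the Discretized Closed-loop Matrix}\label{sec:discrete}
This section begins with the short proof of the bound in (U). We then refute (S). Finally, we show that the limit in (U) exists and give a valid replacement for (S). Throughout, put
\begin{align*}
X&=[x(0),\dots,x(T-1)], & R_T&=XX^\intercal/T,\\
\Phi^-&=[\upsilon(0),\dots,\upsilon(T-1)], & \Phi^+&=[\upsilon(1),\dots,\upsilon(T)].
\end{align*}
The dependence on $T$ is often left out of the notation.

\subsection{A Short Proof of the Error Bound}
When the state grows, the cross terms $\Phi^\pm X^\intercal/T$ need not vanish. They do vanish after division by the square root of the mean of the matrix being inverted. This handles both estimators at once.

\begin{theorem}\label{th:main}
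Consider \eqref{eq:model} with arbitrary $A_d$ and $x(0)$.

i) With probability one,
\begin{equation}\label{eq:formula}
\Als(T)-A_d=-A_d\Omega(R_T+\Omega)^{-1}+o(1),
\end{equation}
and consequently
\begin{equation}\label{eq:bound}
\limsup_{T\to\infty}\|\Als(T)-A_d\|_F^2\le
\frac{\max_\ell\sigma_\ell^2}{\min_\ell\sigma_\ell^2}\,\|A_d\|_F^2 .
\end{equation}

ii) If $\liminf_{T}\lambda_{\min}(R_T)>0$, then $\Abc(T)\to A_d$ a.s.
\end{theorem}

\begin{proof}
Let $\Delta=\Omega$ in case i) and $\Delta=0$ in case ii). The estimator is $\Sigma_1S^{-1}$ with $S=\Sigma_0-\Omega+\Delta$. For large $T$, the deterministic matrix $M=(R_T+\Delta)^{-1/2}$ is bounded and satisfies $MR_TM\preceq I$.

First, the four matrices
\begin{gather*}
U^\pm=\tfrac1T\Phi^\pm X^\intercal M,\\
V^-=\tfrac1T\Phi^-(\Phi^-)^\intercal-\Omega,\qquad
V^+=\tfrac1T\Phi^+(\Phi^-)^\intercal
\end{gather*}
tend to zero a.s. For $V^\pm$ this is the strong law of large numbers, applied to even and odd $k$ separately in $V^+$. The entry $U^\pm_{ij}$ is a centered Gaussian variable with variance $\Omega_{ii}(MR_TM)_{jj}/T\le\|\Omega\|/T$. Hence
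\[
\E\sum\nolimits_T|U^\pm_{ij}|^4\le3\|\Omega\|^2\sum\nolimits_TT^{-2}<\infty,
\]
which forces $U^\pm_{ij}\to0$ a.s.

Next, substituting \eqref{eq:model} into $S$ and $\Sigma_1$ gives
\begin{align*}
MSM&=I+MU^-+(MU^-)^\intercal+MV^-M\\
&=I+o(1),\\
(\Sigma_1-A_dS)M&=-A_d\Delta M+U^+-A_dU^-\\
&\quad+(V^+-A_dV^-)M\\
&=-A_d\Delta M+o(1).
\end{align*}
Since $M$ is bounded, it follows that
\begin{align*}
\Sigma_1S^{-1}-A_d&=(\Sigma_1-A_dS)M\,(MSM)^{-1}M\\
&=-A_d\Delta M^2+o(1).
\end{align*}
This proves \eqref{eq:formula} and ii). Finally, $\Omega^{1/2}(R_T+\Omega)^{-1}\Omega^{1/2}\preceq I$ gives $\|\Omega(R_T+\Omega)^{-1}\|\le\|\Omega^{1/2}\|\|\Omega^{-1/2}\|$, and \eqref{eq:bound} follows.
\end{proof}

Theorem~\ref{th:main} replaces the whole argument given for (U) in \cite{source}, including the singular value decomposition and the appeals to \cite{tikhomirov,davidson}. It also identifies the error, where that argument bounds it by an unspecified constant.

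\subsection{Failure of Consistency in the Stable Case}
If $A_d\in\mathcal S_d$, then $R_T\to x_\infty x_\infty^\intercal$, so the hypothesis of Theorem~\ref{th:main}\,ii) fails whenever $d\ge2$. We now show that its conclusion fails too. The following standard estimate lets us discard decaying modes.

\begin{lemma}[cf.~\cite{kakutani}]\label{lem:transient}
Let $\PP$ and $\PP'$ be the laws of the sequences $(x(k)+\upsilon(k))_{k\ge0}$ and $(x(k)+h(k)+\upsilon(k))_{k\ge0}$, where $x$ and $h$ are deterministic. If $\beta=\sum_kh(k)^\intercal\Omega^{-1}h(k)<\infty$, then every event $F$ satisfies
\begin{equation}\label{eq:transfer}
\PP'(F)^2\le e^{\beta}\,\PP(F).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $F$ depends only on $y(0),\dots,y(T)$, and let $\beta_T$ be the corresponding partial sum of $\beta$. The likelihood ratio of these observations is $\Lambda=e^{W-\beta_T/2}$, where
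\[
W=\sum\nolimits_{k\le T}h(k)^\intercal\Omega^{-1}(y(k)-x(k))
\]
has law $\mathbf N(0,\beta_T)$ under $\PP$. Thus $\E\Lambda^2=e^{\beta_T}$, and the Cauchy--Schwarz inequality applied to $\PP'(F)=\E[1_F\Lambda]$ gives \eqref{eq:transfer}. The inequality survives monotone limits of events, so the monotone class theorem extends it to all $F$.
\end{proof}

We also use the central limit theorem of Hoeffding and Robbins \cite{hoeffding} in the following form. Let $(z_k)$ be a stationary $1$-dependent sequence of centered, uncorrelated real variables with finite third absolute moment. Then $T^{-1/2}\sum_{k<T}z_k$ converges in law to $\mathbf N(0,\E z_0^2)$.

\begin{theorem}\label{th:false}
Let $d\ge2$ and $A_d\in\mathcal S_d$. For every $x(0)$,
\begin{equation}\label{eq:anti}
\lim_{\epsilon\downarrow0}\,\limsup_{T\to\infty}\,
\Pr\{\|\Abc(T)-A_d\|\le\epsilon\}=0 .
\end{equation}
In particular, $\Pr\{\Abc(T)\to A_d\}=0$, and (S) is false.
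\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transient}, it suffices to prove \eqref{eq:anti} for the observations $y(k)=x_\infty+\upsilon(k)$. Choose a unit vector $u\perp x_\infty$, and put
\[
\eta_k=u^\intercal y(k)=u^\intercal\upsilon(k),\qquad w_k=y(k)\eta_k-\Omega u .
\]
Both are centered functions of $\upsilon(k)$ alone. With $E_T=\Abc(T)-A_d$, define
\begin{align*}
\zeta_T&=\sqrt T(\Sigma_0-\Omega)u=\frac1{\sqrt T}\sum_{k<T}w_k,\\
\xi_T&=u^\intercal E_T\zeta_T
=\frac1{\sqrt T}\sum_{k<T}\big(\eta_{k+1}\eta_k-u^\intercal A_dw_k\big).
\end{align*}
The number $\kappa=\E\|\zeta_T\|^2=\E\|w_0\|^2$ does not depend on $T$. The products $\eta_{k+1}\eta_k$ are uncorrelated with each other and with every $w_j$. Hence $\xi_T$ converges in law to $\mathbf N(0,s^2)$ with $s\ge u^\intercal\Omega u>0$.

If $\|E_T\|\le\epsilon^2$, then $|\xi_T|\le\epsilon$ or $\|\zeta_T\|>1/\epsilon$. The normal limit and Markov's inequality therefore give
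\[
\limsup_{T\to\infty}\Pr\{\|E_T\|\le\epsilon^2\}\le\epsilon/s+\kappa\epsilon^2,
\]
which proves \eqref{eq:anti}. Finally, for the original observations and every $\epsilon>0$, Fatou's lemma gives
\[
\Pr\{E_T\to0\}\le\liminf\nolimits_T\Pr\{\|E_T\|\le\epsilon\}.
\]
Letting $\epsilon\downarrow0$ finishes the proof.
\end{proof}

\begin{remark}
The faulty step in \cite{source} is the implication in its equation (15). The identity $\Sigma_1(\infty)=A_d(\Sigma_0(\infty)-\Omega)$ is correct. However, Lemma~\ref{lem:transient} and the strong law show that $\Sigma_0(\infty)-\Omega=x_\infty x_\infty^\intercal$, which has no inverse for $d\ge2$. The identity says only that $A_dx_\infty=x_\infty$.
\end{remark}

A different estimator would not rescue (S), as the next result shows.

\begin{corollary}\label{cor:none}
Consider two stable NDSs with the same $\Omega$ and the same limit $x_\infty$, and with matrices $A_d\ne A_d'$. No estimator based on $y(0),\dots,y(T)$ converges in probability to the true matrix for both.
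\end{corollary}

\begin{proof}
The trajectories differ by an exponentially decaying sequence, so Lemma~\ref{lem:transient} applies to their observation laws $\PP$ and $\PP'$. Let $F_T$ be the event that the estimate is at distance at least $\|A_d-A_d'\|/2$ from $A_d$. Consistency for both would give $\PP(F_T)\to0$ and $\PP'(F_T)\to1$, contradicting \eqref{eq:transfer}.
\end{proof}

\subsection{Existence of the Limit and a Corrected Condition}
Two questions remain: whether the limit written in (U) exists, and which systems meet the hypothesis of Theorem~\ref{th:main}\,ii). Both reduce to a deterministic fact. For modes on the unit circle, the rescaling below is the classical one for polynomial and trigonometric regressors \cite{grenander}.

\begin{lemma}\label{lem:gram}
Let $f(k)$ be the column with entries $k^j\lambda^k$, where $\lambda$ ranges over finitely many distinct complex numbers with $|\lambda|\ge1$, and $0\le j<m_\lambda$. Then $F_T=\frac1T\sum_{k<T}f(k)f(k)^*$ is invertible for large $T$, and $F_T^{-1}$ converges to a matrix $J\succeq0$.
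\end{lemma}

\begin{proof}
Let $g(k)$ be the column with entries
\[
g_{\lambda j}(k)=
\begin{cases}
(k/T)^j\lambda^k,&|\lambda|=1,\\
\sqrt T\,(T-k)^j\lambda^{k-T},&|\lambda|>1 .
\end{cases}
\]
Then $g(k)=D_Tf(k)$ for a square matrix $D_T$. Its nonzero entries are $T^{-j}$ when $|\lambda|=1$, and constant multiples of $T^{a}\lambda^{-T}$ when $|\lambda|>1$. Hence $D_T$ converges.

Consider the entry of $H_T=D_TF_TD_T^*=\frac1T\sum_{k<T}g(k)g(k)^*$ indexed by $(\lambda,i)$ and $(\mu,j)$.
\begin{itemize}
\item If $\lambda=\mu$ lies on the unit circle, it is a Riemann sum tending to $\int_0^1t^{i+j}dt$.
\item If $\lambda\ne\mu$ both lie on the circle, it is $\bm O(1/T)$ by summation by parts, since the partial sums of $(\lambda\bar\mu)^k$ are bounded.
\item If exactly one of them lies on the circle, it is $\bm O(T^{-1/2})$.
\item If neither does, it tends to $\sum_{l\ge1}l^{i+j}(\lambda\bar\mu)^{-l}$.
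\end{itemize}
Thus $H_T$ tends to a block diagonal matrix. Each block is the Gram matrix either of distinct monomials in $L^2[0,1]$, or of the sequences $(l^j\lambda^{-l})_{l\ge1}$ with $|\lambda|>1$ in $\ell^2$. These families are linearly independent, so the limit is positive definite. Therefore $F_T^{-1}=D_T^*H_T^{-1}D_T$ exists for large $T$ and converges.
\end{proof}

\begin{theorem}\label{th:limit}
Consider \eqref{eq:model} with $A_d=e^{\tau A_c}$.

i) For every $x(0)$, the estimator $\Als(T)$ converges a.s.\ to a deterministic matrix. Hence the limit in (U) exists and obeys \eqref{eq:bound}.

ii) If $x(0)$ is cyclic and all eigenvalues of $A_d$ have modulus at least one, then $\Abc(T)\to A_d$ a.s.
\end{theorem}

\begin{proof}
Let $p(z)=\prod_\lambda(z-\lambda)^{m_\lambda}$ be the monic polynomial of least degree with $p(A_d)x(0)=0$. Its roots are eigenvalues of $A_d$, so they are nonzero, and the Jordan decomposition gives
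\[
x(k)=\sum\nolimits_\lambda\sum\nolimits_{j<m_\lambda}k^j\lambda^kc_{\lambda j}.
\]
There are $\deg p$ vectors $c_{\lambda j}\in\mathbb C^d$, and the trajectory spans a space of dimension $\deg p$. They are therefore linearly independent. Collect the terms with $|\lambda|\ge1$ as $\bar x(k)=Cf(k)$, where $C$ has full column rank and $f$ is as in Lemma~\ref{lem:gram}.

For i), note that $\bar x$ is a real trajectory of $A_d$, being the image of $x$ under a real spectral projection. The difference $x-\bar x$ decays exponentially, so by Lemma~\ref{lem:transient} we may assume $x=\bar x$. If $\bar x=0$, then \eqref{eq:formula} gives $\Als(T)\to0$. Otherwise $R_T=CF_TC^*$. Put $Q=C^*\Omega^{-1}C\succ0$. From \eqref{eq:formula} and the identity
\[
(F_T^{-1}+Q)F_TC^*=C^*\Omega^{-1}(R_T+\Omega),
\]
we obtain a.s.
\begin{align*}
\Als(T)&=A_dR_T(R_T+\Omega)^{-1}+o(1)\\
&=A_dC(F_T^{-1}+Q)^{-1}C^*\Omega^{-1}+o(1)\\
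&\to A_dC(J+Q)^{-1}C^*\Omega^{-1}.
\end{align*}

For ii), the hypotheses say that $x=\bar x$ and that $C$ is square. Then $R_T^{-1}=(C^*)^{-1}F_T^{-1}C^{-1}$ is bounded for large $T$, and Theorem~\ref{th:main}\,ii) applies.
\end{proof}

Theorems~\ref{th:main} and \ref{th:limit} establish (U), whether it is read as a bound or as a finite limit. Theorem~\ref{th:limit}\,ii) shows that compensation succeeds when every mode is excited and none decays, a condition that excludes stability when $d\ge2$.

\begin{remark}
A stable NDS can be inferred if the experiment is repeated. Fix a cyclic $x(0)$ and a horizon $T\ge d$, so that $R_T\succ0$. Average $\Sigma_0(T)$ and $\Sigma_1(T)$ over independent runs from $x(0)$. By the strong law, the averages tend a.s.\ to $R_T+\Omega$ and $A_dR_T$ as the number of runs grows. The compensated estimator formed from them therefore tends to $A_d$. This is a variant of the multi-trajectory Granger estimator discussed in \cite{li}.
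\end{remark}

\section{Reconstruct the Continuous-time Matrix}\label{sec:continuous}
The passage from $A_d$ to $A_c$ in \cite[Theorems~2 and 3]{source} is deterministic and remains valid. We restate it with a standard power series proof, for which no novelty is claimed. For $\|Z\|<1$, let $\log(I+Z)=\sum_{k\ge1}(-1)^{k+1}Z^k/k$.

\begin{lemma}\label{lem:log}
If $\tau\|A_c\|<\ln2$, then $\tilde\delta=\|A_d-I\|<1$ and $\log A_d=\tau A_c$. If in addition $\delta=\|\widehat A-A_d\|<1-\tilde\delta$, then
\begin{equation}\label{eq:log}
\Big\|\frac1\tau\log\widehat A-A_c\Big\|\le\frac{\delta}{\tau(1-\tilde\delta-\delta)} .
\end{equation}
\end{lemma}

\begin{proof}
On $[0,\tau]$, the matrix $Z(t)=e^{tA_c}-I$ has norm at most $e^{\tau\|A_c\|}-1<1$ and commutes with $\dot Z=(I+Z)A_c$. Termwise differentiation gives
\[
\tfrac{d}{dt}\log(I+Z)=(I+Z)^{-1}\dot Z=A_c,
\]
so $\log A_d=\tau A_c$. Next, let $Z_1=\widehat A-I$ and $Z_0=A_d-I$. Then
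\[
Z_1^k-Z_0^k=\sum\nolimits_{j<k}Z_1^j(Z_1-Z_0)Z_0^{k-1-j}
\]
has norm at most $k\delta(\tilde\delta+\delta)^{k-1}$. Dividing by $\tau k$ and summing over $k$ gives \eqref{eq:log}.
\end{proof}

\begin{corollary}\label{cor:continuous}
Under the hypotheses of Theorem~\ref{th:limit}\,ii), if $\tau\|A_c\|<\ln2$, then $\tau^{-1}\log\Abc(T)\to A_c$ a.s.
\end{corollary}

\begin{proof}
Apply \eqref{eq:log} to $\widehat A=\Abc(T)$, for which $\delta\to0$ a.s.
\end{proof}

By contrast, \cite[Theorem~3]{source} assumes that the compensated estimator converges to $A_d$ for a stable NDS. Theorem~\ref{th:false} shows that this premise is never met when $d\ge2$.

\section{Examples}\label{sec:examples}
We illustrate the results with two networks that can be checked by hand. Each has two nodes joined by an undirected edge of unit weight, so $L$ has eigenvalues $0$ and $2$.

\textit{A stable network.} Take $n=1$, $A=-a\le0$, $B=1$, $K>0$ and $x(0)=[2,0]^\intercal$. Then $A_d\in\mathcal S_d$ and
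\[
x(k)=e^{-a\tau k}\left(\begin{bmatrix}1\\1\end{bmatrix}
+e^{-2K\tau k}\begin{bmatrix}1\\-1\end{bmatrix}\right).
\]
The initial state is cyclic, so three consecutive noise-free samples determine $A_d$. However, $x_\infty$ does not depend on $K$. By Corollary~\ref{cor:none}, no estimator is consistent for two different gains at any fixed positive noise level. This example refutes (S) independently of Theorem~\ref{th:false}.

\textit{Coupled oscillators.} Take $n=2$ and
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
K=\begin{bmatrix}1&0\end{bmatrix}.
\]
The matrix $A_c$ is orthogonally similar to $\operatorname{diag}\{A,A-2BK\}$. It has norm $3$ and eigenvalues $\pm\mathbf i$ and $\pm\mathbf i\sqrt3$. For $\tau<(\ln2)/3$, the four eigenvalues of $A_d$ are distinct and have modulus one. The state $x(0)=[1,0,0,0]^\intercal$ excites all of them and is thus cyclic. By Theorem~\ref{th:limit} and Corollary~\ref{cor:continuous}, compensation recovers both $A_d$ and $A_c$ in the limit, although $A_d\notin\mathcal S_d$.

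\section{Conclusion}\label{sec:conclusion}
We revisited the main theorem of \cite{source} on inferring an NDS from one trajectory in nondegenerate Gaussian noise. Its error bound follows from one deterministic normalization and the strong law of large numbers, and the least squares estimator in fact converges almost surely. Its consistency claim fails for every stable NDS of total dimension at least two. The compensated estimator is consistent instead when the initial state is cyclic and no mode decays. For stable networks, a natural next step is to determine the best accuracy that the transient permits at a given noise level.

\begin{thebibliography}{99}

\bibitem{source}
Y.~Li, J.~He, and D.~V. Dimarogonas, ``Inverse inference on cooperative control of networked dynamical systems,'' arXiv:2504.13701, 2025.

\bibitem{tikhomirov}
K.~E. Tikhomirov, ``The smallest singular value of random rectangular matrices with no moment assumptions on entries,'' \emph{Israel J. Math.}, vol.~212, pp.~289--314, 2016.

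\bibitem{davidson}
K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001, pp.~317--366.

\bibitem{fuller}
W.~A. Fuller, \emph{Measurement Error Models}. Wiley, 1987.

\bibitem{gleser}
L.~J. Gleser, ``Estimation in a multivariate `errors in variables' regression model: Large sample results,'' \emph{Ann. Statist.}, vol.~9, pp.~24--44, 1981.

\bibitem{dawson}
S.~T.~M. Dawson, M.~S. Hemati, M.~O. Williams, and C.~W. Rowley, ``Characterizing and correcting for the effect of sensor noise in the dynamic mode decomposition,'' \emph{Exp. Fluids}, vol.~57, art.~42, 2016.

\bibitem{hemati}
M.~S. Hemati, C.~W. Rowley, E.~A. Deem, and L.~N. Cattafesta, ``De-biasing the dynamic mode decomposition for applied Koopman spectral analysis of noisy datasets,'' \emph{Theor. Comput. Fluid Dyn.}, 2017, doi:10.1007/s00162-017-0432-2.

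\bibitem{aishima}
K.~Aishima, ``Probabilistic analysis of the dynamic mode decomposition'' (in Japanese), \emph{RIMS K\^oky\^uroku}, no.~2167, Kyoto University.

\bibitem{cattafesta}
L.~Cattafesta, S.~T.~M. Dawson, and A.~Srivastava, ``Correlation-induced suppression of Granger causality and Gaussian transfer entropy,'' arXiv:2610.32867, 2026.

\bibitem{li}
Y.~Li, J.~He, C.~Chen, and X.~Guan, ``Topology inference for network systems: Causality perspective and non-asymptotic performance,'' arXiv:2106.01031, 2021.

\bibitem{sarkar}
T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. ICML}, 2019, pp.~5610--5618.

\bibitem{jedra}
Y.~Jedra and A.~Proutiere, ``Finite-time identification of linear systems: Fundamental limits and optimal algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, pp.~2805--2820, 2023.

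\bibitem{kakutani}
S.~Kakutani, ``On equivalence of infinite product measures,'' \emph{Ann. of Math.}, vol.~49, pp.~214--224, 1948.

\bibitem{wu}
C.-F. Wu, ``Asymptotic theory of nonlinear least squares estimation,'' \emph{Ann. Statist.}, vol.~9, no.~3, pp.~501--513, 1981.

\bibitem{hoeffding}
W.~Hoeffding and H.~Robbins, ``The central limit theorem for dependent random variables,'' \emph{Duke Math. J.}, vol.~15, pp.~773--780, 1948.

\bibitem{grenander}
U.~Grenander, ``On the estimation of regression coefficients in the case of an autocorrelated disturbance,'' \emph{Ann. Math. Statist.}, vol.~25, pp.~252--272, 1954.

\end{thebibliography}
\end{document}
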